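# Cut-Generating Functions with Few Nonnegative Basic Variables: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Yıldız and Cornuéjols characterized cut-generating functions that use the nonnegativity of the basic variables, which Gomory's corner relaxation discards. We estimate how much this information is worth. We consider a pure or mixed-integer program with $n$ variables and $m$ inequalities whose linear relaxation is full-dimensional and has a bounded optimal face. The matrix and the objective are otherwise arbitrary. Only the position of the polyhedron relative to the lattice is random.

Suppose that this position is uniform and that all inequalities are tight at the LP optimum, and ignore factors polylogarithmic in $m$. Then, with probability $0.99$, a fixed set of $O(n\log n)$ inequalities determines the integrality gap, although its exact value can require $2^n-1$. One cut-generating function of an explicit form does equally well. Cuts from all bases, each using the nonnegativity of $\ell<n$ basic variables, close at least a fraction $\sqrt{\ell/n}$ of the gap, and this is best possible for $\ell\ge\sqrt n$. For the intersection of all corner polyhedra, the guaranteed fraction lies between $n^{-1/3}$ and $n^{-1/4}$. When some inequalities are not tight, the guarantees hold against the gap for a correspondingly refined lattice.

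## 1 Introduction

Many general-purpose cutting-planes come from a relaxation that forgets the signs of the basic variables in a tableau. This is Gomory's corner relaxation [Gom69]. It underlies both the intersection cuts of Balas [Bal71] and the cut-generating functions of Gomory and Johnson [GJ72]. Yıldız and Cornuéjols [YC16] carried the Gomory–Johnson theory over to models that keep the sign constraints, and identified the undominated functions. Their work raises two quantitative questions. How much stronger do the cuts become? How many sign constraints does one need to keep?

Wolsey [Wol71] proposed restoring these constraints a few at a time. By the theorem of Doignon, Bell, and Scarf [Doi73, Bel77, Sca77], the optimal value of a pure integer program in $n$ variables is determined by $2^n-1$ of its inequalities, and this number cannot be lowered. The strength of the corner relaxation has been measured experimentally [FM08] and determined for the stable set problem [CMN12]. Split cuts can always be obtained from corner relaxations [ACL05], but cuts from more general disjunctions cannot [DGM15, BK16]. Probabilistic studies have compared two-row cuts within one corner relaxation [HAN11, BCM11] and bounded integrality gaps for random matrices [BDM23]. We know of no earlier probabilistic answer to the two questions for arbitrary matrices in arbitrary dimension.

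Let $\Lambda=\mathbb Z^p\times\mathbb R^{n-p}$, where $1\le p\le n$. We write an integer program around an optimal vertex $f$ of its linear relaxation:

$$
\operatorname{gap}(f)=\inf\{c^\top(x-f):\ s=h+A(x-f),\ s\ge0,\ x\in\Lambda\}. \tag{1}
$$

The matrix $A$ has rows $a_1^\top,\dots,a_m^\top$, which include any bounds on $x$. The vector $h\ge0$ holds the slacks at $f$. Put

$$
P=\{y\in\mathbb R^n:h+Ay\ge0\},\qquad P(t)=\{y\in P:c^\top y\le t\}.
$$

A *basis* is a set of $n$ linearly independent rows. In its tableau, the slacks of these rows are nonbasic, while $x$ and the other $m-n$ slacks are basic. This tableau is an instance of the mixed-integer model of [YC16] with $S=\Lambda\times\mathbb R^{m-n}_+$.

For $I\subseteq[m]=\{1,\dots,m\}$, let $X_I(f)$ be the set of $x\in\Lambda$ that satisfy $s_i\ge0$ for $i\in I$. Let $\operatorname{gap}_I(f)$ be the infimum of $c^\top(x-f)$ over this set. Call $I$ *$\ell$-admissible* if it contains a basis and $|I|\le n+\ell$. Then $X_I(f)$ keeps all integrality constraints and the signs of at most $\ell$ basic variables.

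The *level-$\ell$ closure* is the intersection of the sets $\overline{\operatorname{conv}}\,X_I(f)$ over all $\ell$-admissible $I$. We write $\operatorname{gap}^\ell(f)$ for the infimum of $c^\top(x-f)$ over this closure. Level $0$ is the intersection of the corner polyhedra of all bases, feasible or not.

For a worst-case $f$, nothing is guaranteed until $\ell$ is exponential. The following example is in the spirit of the inapproximability results of Averkov, Basu, and Paat [ABP18].

**Example 1.** Let $p=n=k+1\ge3$, $0<\delta<1$, and $f=(\frac12,\dots,\frac12,-\delta)$. Write $y=(y',y_n)$. Minimize $y_n$ subject to $\xi^\top y'\le\frac{k-1}{2\delta}y_n$ for all $\xi\in\{\pm1\}^k$.

Integer points have $\|y'\|_1\ge k/2$ and $y_n\in\delta+\mathbb Z$, so $\operatorname{gap}(f)>1$. A set of fewer than $2^{k-1}$ constraints omits some pair $\pm\xi$. It therefore admits both points $y=(\pm\xi/2,\delta)$, whose midpoint is $(0,\delta)$. Hence $\operatorname{gap}^\ell(f)\le\delta$ whenever $n+\ell<2^{n-2}$.

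We therefore perturb $f$, using the bounded-density model of smoothed analysis [BV06].

**Assumption 1.** *The data $A,h,c$ are fixed, $A$ has no zero row, $P$ is full-dimensional, and the optimal face $P(0)$ is bounded. The coordinates $f_1,\dots,f_p$ are independent, and the fractional part of each has density at most $\phi$.*

Uniform $f\in[0,1]^n$ corresponds to $\phi=1$. The perturbation translates the polyhedron and preserves its shape, including all degeneracy. It also moves the bounds on $x$, so the model does not describe 0–1 programs with fixed integral bounds.

Our benchmark is the largest gap over all translations, after the lattice is refined by a factor $\lambda$:

$$
\Gamma_\lambda=\sup_{g\in\mathbb R^n}\ \inf\{c^\top y:\ y\in P,\ g+y\in\lambda^{-1}\Lambda\}.
$$

The main case is $h=0$. Here (1) consists of the constraints that are tight at a possibly degenerate vertex. Then $P$ is a cone, $0<\Gamma_1<\infty$, and

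$$
\Gamma_\lambda=\Gamma_1/\lambda\ \ge\ \operatorname{gap}(f)/\lambda\qquad\text{for every }f. \tag{2}
$$

In this case our theorems bound the fraction of the integrality gap that is closed. Example 3 shows that no such fraction can be guaranteed for general $h$.

Throughout, $\log$ has base 2, $\|\cdot\|$ is the Euclidean norm, and $0<\epsilon<1$. The letter $C$ denotes absolute constants that may change between occurrences, and $C_0$ is one sufficiently large absolute constant. We set

$$
\kappa=\sqrt{\log(2n)\,\min\{p,\log(2m)\}},\qquad \alpha=\kappa\log^3(2p).
$$

In particular, $\alpha\le\log^4(2m)$.

### 1.1 Few Sign Constraints and One Cut

Our first result is an approximate Doignon–Bell–Scarf theorem with a nearly linear number of constraints.

**Theorem 1.** *Under Assumption 1, let $\lambda=C_0\alpha\phi/\epsilon$ and $0<t<\Gamma_\lambda$. There is a set $I$ of at most $C_0n\log(2n)$ constraints, not depending on $f$, such that $\operatorname{gap}_I(f)\ge t$ with probability at least $1-\epsilon$. In particular, if $h=0$, then $I$ can be chosen so that, with this probability,*

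$$
\operatorname{gap}(f)/(2\lambda)\ \le\ \operatorname{gap}_I(f)\ \le\ \operatorname{gap}(f).
$$

The proof also gives a Helly-type statement that involves no randomness.

**Corollary 2.** *Let $Q\subset\mathbb R^n$ be a full-dimensional polytope with $m$ facets. Suppose that every set of at most $C_0n\log(2n)$ facet inequalities defines a polyhedron all of whose translates meet $\Lambda$. Then all translates of $C_0\alpha Q$ meet $\Lambda$.*

The bound of Theorem 1 is also reached by a simple kind of cut-generating function. Fix an optimal tableau at $f$, and let $B$ index its basic slacks. Let $x^1$ and $f^1$ denote the first $p$ coordinates of $x$ and $f$. The relevant rows are

$$
(x^1,s_B)=(f^1,h_B)+\sum_{j\notin B}(r^j,d^j)s_j,\qquad (x^1,s_B)\in S=\mathbb Z^p\times\mathbb R^{m-n}_+ .
$$

Choose $W\in\mathbb Z^{k\times p}$ and a real matrix $U$ with columns $u_i\in\mathbb R^k$, $i\in B$. With $g=Wf^1-Uh_B$, row operations give

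$$
Wx^1=g+\sum_{j\notin B}(Wr^j-Ud^j)s_j+\sum_{i\in B}u_is_i. \tag{3}
$$

Let $L\subset\mathbb R^k$ be a convex body whose interior contains $g$ and no integer point. Let $\psi$ be the gauge of $L-g$, and put $\theta_i=\psi(u_i)$ for $i\in B$. If $\theta^\top h_B<1$, define

$$
\pi(r,d)=\frac{\psi(Wr-Ud)+\theta^\top d}{1-\theta^\top h_B}. \tag{4}
$$

For $(x^1,s_B)\in S$, sublinearity gives

$$
1\le\psi(Wx^1-g)\le\psi\big(W(x^1-f^1)-U(s_B-h_B)\big)+\theta^\top s_B .
$$

Thus $\pi$ is sublinear and at least 1 on $S-(f^1,h_B)$, so it is a cut-generating function for $S$. Its cut $\sum_{j\notin B}\pi(r^j,d^j)s_j\ge1$ is the intersection cut of (3), rewritten in the nonbasic variables.

**Theorem 3.** *Under Assumption 1, let $\lambda=C_0\alpha\phi/\epsilon$ and $0<t<\Gamma_\lambda$. There are $W$, $U$, and $\psi$, not depending on $f$, with the following property. With probability at least $1-\epsilon$, formula (4) defines a cut-generating function whose cut removes all of $f+P(t)$. In particular, if $h=0$, one such cut closes at least a fraction $1/(2\lambda)$ of the gap with this probability.*

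### 1.2 The Level-$\ell$ Closure

The matrix $U$ in (3) is arbitrary. We next ask what is lost if each cut is limited to a basis and $\ell$ further sign constraints. For $0\le\ell<n$, put

$$
\beta=\min\Big\{n^{1/3},\ \sqrt{n/(\ell+1)}\Big\}.
$$

**Theorem 4.** *Under Assumption 1, let $0\le\ell<n$, $\lambda=C_0\alpha\beta\phi/\epsilon$, and $0<t<\Gamma_\lambda$. With probability at least $1-\epsilon$, there are at most $n+1$ inequalities, each valid for $X_I(f)$ for some $\ell$-admissible $I$, that together remove all of $f+P(t)$. On this event, $\operatorname{gap}^\ell(f)\ge t$. In particular, if $h=0$, then $\operatorname{gap}^\ell(f)\ge\operatorname{gap}(f)/(2\lambda)$ with probability at least $1-\epsilon$.*

**Theorem 5.** *For all sufficiently large $n$ and all $0\le\ell<n$, there is an instance with rational $A,c$ and with $p=n$, $m=4n$, $h=0$, which satisfies Assumption 1 for uniform $f$ and has*

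$$
\operatorname{gap}^\ell(f)\le C\max\Big\{n^{-1/4},\ \sqrt{(\ell+1)/n}\Big\}\operatorname{gap}(f)
$$

*with probability at least $3/4$.*

Take $h=0$, uniform $f$, and $m$ polynomial in $n$, and ignore logarithmic factors. The two theorems show that the guaranteed fraction is $\sqrt{\ell/n}$ throughout the range $\sqrt n\le\ell<n$. For the intersection of all corner polyhedra, it lies between $n^{-1/3}$ and $n^{-1/4}$. Split cuts may close only $O(1/n)$; see Example 4. Theorems 3 and 5 also show that one cut of the form (4) can be polynomially stronger than all corner polyhedra together.

We do not determine the exact exponent for $\ell<\sqrt n$. Our results concern the existence of strong cuts, and we claim no efficient algorithm for finding them.

The proofs use the subspace flatness theorem of Reis and Rothvoss [RR23], which builds on Kannan and Lovász [KL88], to reduce the problem to the volume of one projection. The main task is then to control that volume with few constraints of the original polyhedron. For the identity projection, this is the subject of quantitative Helly theorems [BKP82, Nas16, Bra17].

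Section 2 collects the tools. Section 3 proves the results of Section 1.1, and Section 4 proves Theorem 4. Section 5 contains Theorem 5 and the remaining examples.

## 2 Projections and Weights

### 2.1 Volumes

For $T\subseteq\mathbb R^k$, write $\nu(T)=\operatorname{vol}_k(T)^{1/k}$. We call $T$ *symmetric* if $T=-T$. An *integral projection* is a matrix $\Pi\in\mathbb Z^{k\times n}$ of rank $k\ge1$ whose last $n-p$ columns vanish. It satisfies $k\le p$ and $\Pi\Lambda\subseteq\mathbb Z^k$.

**Theorem 6** (Reis and Rothvoss [RR23]). *Let $Q\subset\mathbb R^n$ be a convex body. If some translate of $\lambda Q$ misses $\Lambda$, then there is an integral projection $\Pi$ with $\nu(\Pi Q)\le C\log^3(2p)/\lambda$.*

In its original form, the theorem bounds the covering radius of a convex body $K\subset\mathbb R^p$ with respect to $\mathbb Z^p$ by

$$
C\log^3(2p)\,\max_V\Big(\frac{\det(\operatorname{proj}_V\mathbb Z^p)}{\operatorname{vol}(\operatorname{proj}_VK)}\Big)^{1/\dim V}.
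$$

Here $V$ ranges over the nonzero subspaces onto which $\mathbb Z^p$ projects as a lattice. To obtain our form, let $K$ be the image of $Q$ in the first $p$ coordinates. Its covering radius is at least $\lambda$. Then identify the maximizing projected lattice with $\mathbb Z^k$.

**Lemma 7.** *Let $f$ be distributed as in Assumption 1, let $\Pi$ be an integral projection of rank $k$, and let $T\subset\mathbb R^k$ be compact. Then $\Pi f+T$ meets $\mathbb Z^k$ with probability at most $\phi\,\nu(T)$.*

*Proof.* Choose a nonsingular $k\times k$ submatrix $\Pi_J$ with $J\subseteq[p]$, and condition on the $f_j$ with $j\in[p]\setminus J$. On $\mathbb R^k/\mathbb Z^k$, the vector $f_J$ has density at most $\phi^k$. Multiplication by $\Pi_J$ preserves Haar measure on this torus. The probability is therefore at most $\min\{1,\phi^k\operatorname{vol}(T)\}\le\phi\,\nu(T)$. ∎

The next estimate is a weak form of results of Carl and Pajor [CaP88] and Gluskin [Glu89].

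**Lemma 8.** *Let $w_1,\dots,w_N\in\mathbb R^k$ satisfy $\|w_i\|^2\le2k$. Let $T=\operatorname{conv}\{\pm w_i\}$ and $Z=\{z:|w_i^\top z|\le1\text{ for all }i\}$. Then*

$$
\nu(Z)\ge\frac1{4\sqrt{k\min\{k,\log(2N)\}}},\qquad \nu(T)\le C\sqrt{\frac{\log(2N)}k}.
$$

*Proof.* A standard Gaussian vector $z$ satisfies $\mathbb E\max_i|w_i^\top z|\le2\sqrt{k\log(2N)}$. Hence $4\sqrt{k\log(2N)}\,Z$ has Gaussian measure at least $1/2$. The Gaussian density is below $1/2$, so this set has volume at least 1. Moreover, $Z$ contains a cube of side $\sqrt2/k$. This proves the first bound.

If $T$ has positive volume, then $Z$ is its polar body. The Blaschke–Santaló inequality gives $\nu(T)\nu(Z)\le C/k$, which implies the second bound. ∎

### 2.2 Balanced Weights

Let $v_1,\dots,v_m$ span $\mathbb R^n$, and let $\Pi\in\mathbb R^{k\times n}$ have rank $k$. For a probability vector $\omega$ such that $M=\sum_i\omega_iv_iv_i^\top$ is nonsingular, define

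$$
\Sigma=\Pi M^{-1}\Pi^\top,\qquad w_i=\Sigma^{-1/2}\Pi M^{-1}v_i,\qquad \sigma(\omega)=\frac{(\det\Sigma)^{1/(2k)}}{\sqrt k}.
$$

Substitution gives

$$
\sum_i\omega_iw_iw_i^\top=I_k,\qquad \sum_i\omega_i\Sigma^{1/2}w_iv_i^\top=\Pi. \tag{5}
$$

In particular, $\sum_i\omega_i\|w_i\|^2=k$. We call $\omega$ *balanced* if $\|w_i\|^2\le2k$ for every $i$. This is an approximate optimality condition of the kind used in optimal design [KW60].

**Lemma 9.** *Let $\Omega$ be the set of probability vectors with all entries at least $1/(2m)$. Suppose that the vectors $v_i$ depend continuously on $\omega\in\Omega$ and always span $\mathbb R^n$. Then some $\omega\in\Omega$ is balanced.*

*Proof.* The formula $\omega_i\mapsto\frac1{2m}+\frac{\omega_i\|w_i\|^2}{2k}$ defines a continuous map from $\Omega$ to itself. By Brouwer's theorem it has a fixed point. There we have $\omega_i\ge\omega_i\|w_i\|^2/(2k)$ for all $i$. ∎

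**Lemma 10.** *Let $D=\{y:|v_i^\top y|\le1\text{ for all }i\}$. If $\omega$ is balanced, then*

$$
\sigma(\omega)\le4\sqrt{\min\{k,\log(2m)\}}\;\nu(\Pi D).
$$

*Proof.* Let $Z=\{z:|w_i^\top z|\le1\text{ for all }i\}$. For $z\in Z$, put $y=M^{-1}\Pi^\top\Sigma^{-1/2}z$. Then $v_i^\top y=w_i^\top z$ and $\Pi y=\Sigma^{1/2}z$. Hence $\Pi D\supseteq\Sigma^{1/2}Z$, and $\nu(\Pi D)\ge\sqrt k\,\sigma(\omega)\nu(Z)$. Now apply Lemma 8. ∎

## 3 One Relaxation and One Cut

We first express a projection of a polytope through barycentric coordinates that are proportional to its slacks. The proof chooses weights and a center together, as is done in interior point methods [LS14].

**Proposition 11.** *Let $s_1,\dots,s_m$ be affine functions on $\mathbb R^n$ that are all positive at some common point. Suppose that $Q=\{y:s_i(y)\ge0\text{ for all }i\}$ is bounded, and let $\Pi$ be an integral projection of rank $k$. There exist $\gamma\in\mathbb R^m_+$, $\bar z\in\mathbb R^k$, a symmetric convex body $T\subset\mathbb R^k$, and points $z_i\in T$ such that $\nu(T)\le C\kappa\,\nu(\Pi Q)$ and*

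$$
\sum_i\gamma_is_i(y)=1,\qquad \Pi y=\bar z+\sum_i\gamma_is_i(y)z_i\qquad\text{for all }y\in\mathbb R^n. \tag{6}
$$

*Proof.* For $\omega\in\Omega$, the function $\sum_i\omega_i\ln s_i$ has a negative definite Hessian on the interior of $Q$ and tends to $-\infty$ at the boundary. Its unique maximizer $\bar y$ depends continuously on $\omega$, by the implicit function theorem. Put $v_i=\nabla s_i/s_i(\bar y)$. These vectors span $\mathbb R^n$, and optimality gives $\sum_i\omega_iv_i=0$.

Choose $\omega$ balanced, using Lemma 9. We have $s_i(y)/s_i(\bar y)=1+v_i^\top(y-\bar y)$, so $\bar y+D\subseteq Q$. Lemma 10 yields

$$
\sigma(\omega)\le4\sqrt{\min\{p,\log(2m)\}}\;\nu(\Pi Q). \tag{7}
$$

Set $\gamma_i=\omega_i/s_i(\bar y)$, $z_i=\Sigma^{1/2}w_i$, and $\bar z=\Pi\bar y$. The first identity in (6) follows from $\sum_i\omega_iv_i=0$. The same equation gives $\sum_i\omega_iz_i=0$. Hence, by (5),

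$$
\sum_i\gamma_is_i(y)z_i=\sum_i\omega_iz_iv_i^\top(y-\bar y)=\Pi(y-\bar y).
$$

With $\bar z$ and the $z_i$ held fixed, (6) is a system of $(k+1)(n+1)$ linear equations in $\gamma$. Replace $\gamma$ by a basic nonnegative solution, which has at most $(n+1)^2$ positive entries. Reset $z_i=0$ whenever $\gamma_i=0$, and let $T=\operatorname{conv}\{\pm z_i\}$. Since $\Pi$ is onto, (6) shows that $T$ is full-dimensional. By Lemma 8,

$$
\nu(T)\le C(\det\Sigma)^{1/(2k)}\sqrt{\log(2n)/k}=C\sigma(\omega)\sqrt{\log(2n)}.
$$

Combining this with (7) completes the proof. ∎

To reduce the number of constraints further, we use the row-sampling form of Talagrand's embedding theorem.

**Theorem 12** (Talagrand [Tal90]; see Cohen and Peng [CoP15]). *For any $b_1,\dots,b_m\in\mathbb R^d$, there is a vector $\rho\in\mathbb R^m_+$ with at most $Cd\log(2d)$ positive entries such that*

$$
\sum_i|b_i^\top u|\le\sum_i\rho_i|b_i^\top u|\le2\sum_i|b_i^\top u|\qquad\text{for all }u\in\mathbb R^d.
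$$

**Proposition 13.** *In the setting of Proposition 11, there is a set $I$ with $|I|\le Cn\log(2n)$ such that $\Pi y\in\bar z+2T$ whenever $s_i(y)\ge0$ for all $i\in I$.*

*Proof.* Apply Theorem 12 to the coefficient vectors in $\mathbb R^{n+1}$ of the affine functions $\gamma_is_i$. On $Q$ the absolute values can be dropped, so (6) shows that

$$
\sum_i\rho_i\gamma_is_i(y)\le2 \tag{8}
$$

is valid for $Q$. By linear programming duality, at most $n$ constraints of $Q$ imply (8). Let $I$ consist of these constraints and the support of $\rho$.

If $s_i(y)\ge0$ for all $i\in I$, then

$$
\sum_i\gamma_i|s_i(y)|\le\sum_i\rho_i\gamma_i|s_i(y)|=\sum_i\rho_i\gamma_is_i(y)\le2.
$$

Since $T$ is convex and symmetric, (6) gives $\Pi y\in\bar z+2T$. ∎

*Proof of Theorem 1.* Since $t<\Gamma_\lambda$, some translate of $\lambda P(t)$ misses $\Lambda$. By Assumption 1, $P(t)$ is a convex body. Theorem 6 gives an integral projection with

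$$
\nu(\Pi P(t))\le C\log^3(2p)/\lambda. \tag{9}
$$

Apply Propositions 11 and 13 to the $m+1$ functions $s_0(y)=t-c^\top y$ and $s_i(y)=h_i+a_i^\top y$, $i\in[m]$. The extra function changes $\kappa$ by at most a constant factor, so $\nu(T)\le C\alpha/\lambda$. By Lemma 7 and the choice of $\lambda$, the event

$$
(\Pi f+\bar z+3T)\cap\mathbb Z^k=\emptyset \tag{10}
$$

has probability at least $1-\epsilon$.

Let $I$ be the set from Proposition 13, with the index $0$ removed if it is present. Suppose that $x\in X_I(f)$ and $c^\top(x-f)\le t$. Then $\Pi x$ is an integer point of $\Pi f+\bar z+2T$, which is impossible under (10). Thus (10) implies $\operatorname{gap}_I(f)\ge t$.

For $h=0$, take $t=\Gamma_1/(2\lambda)$ and use (2). ∎

*Proof of Corollary 2.* Suppose that some translate of $C_0\alpha Q$ misses $\Lambda$. Theorem 6 and Propositions 11 and 13 give a subsystem of at most $C_0n\log(2n)$ inequalities whose image under $\Pi$ lies in $\bar z+2T$. Moreover, $\nu(2T)\le C/C_0<1$. By Lemma 7 with $\phi=1$, some translate of this subsystem misses $\Lambda$, a contradiction. ∎

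*Proof of Theorem 3.* We keep the objects from the proof of Theorem 1. Put $u_i=\gamma_i(z_i-z_0)$ for $i\in[m]$, and $g=\Pi f+\bar z+z_0$. Eliminating $\gamma_0s_0$ from (6) gives

$$
\Pi x=g+\sum_{i=1}^mu_i\,s_i(x-f)\qquad\text{for all }x\in\mathbb R^n. \tag{11}
$$

Let $W$ consist of the first $p$ columns of $\Pi$, and let $U=(u_i)_{i\in B}$. Setting $x=f$ shows that $g=Wf^1-Uh_B$. The nonbasic slacks form a coordinate system, so comparing (11) with (3) gives $u_j=Wr^j-Ud^j$ for $j\notin B$.

Let $L=\Pi f+\bar z+3T$. The set $L-g=3T-z_0$ has the origin in its interior and does not depend on $f$. It contains $2(z_i-z_0)$, because $2z_i-z_0\in3T$. Its gauge therefore satisfies $\psi(u_i)\le\gamma_i/2$. For $y\in P(t)$, we obtain

$$
\sum_{i=1}^m\psi(u_i)s_i(y)\le\frac12\sum_{i=0}^m\gamma_is_i(y)=\frac12. \tag{12}
$$

At $y=0$ this reads $\theta^\top h_B\le1/2$, so (4) is well defined.

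Under (10), the set $L$ has no integer point, and $\pi$ is a cut-generating function. Its cut is equivalent to $\sum_{i=1}^m\psi(u_i)s_i\ge1$. By (12), every point of $f+P(t)$ violates it. The statement for $h=0$ again follows from (2). ∎

## 4 Cuts from a Basis and $\ell$ Sign Constraints

### 4.1 Selecting the Constraints

We return to the notation of Section 2.2, with fixed vectors $v_i$. The next lemma adapts determinant rounding [Nik15, SX20] to a projection.

**Lemma 14.** *Let $\omega$ be a probability vector with $M$ nonsingular, and let $N=n+\ell$. There is a probability vector $\omega'$, supported on at most $N$ vectors that span $\mathbb R^n$, such that*

$$
\sigma(\omega')\le\sqrt{\frac{eN}{k+\ell}}\;\sigma(\omega).
$$

*Proof.* Let the columns of $E$ be a basis of $\ker\Pi$. By the Schur complement formula, for every positive definite matrix $M'$,

$$
\det(\Pi M'^{-1}\Pi^\top)=c_E\,\frac{\det(E^\top M'E)}{\det M'},
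$$

where $c_E>0$ does not depend on $M'$. If $k=n$, the empty determinant is 1.

Draw $N$ indices independently from $\omega$. Let $\omega'$ be their empirical distribution and $M'=\sum_i\omega'_iv_iv_i^\top$. The Cauchy–Binet formula, in dimensions $n$ and $n-k$, gives

$$
\mathbb E\det M'=\frac{N!}{\ell!\,N^n}\det M,\qquad
\mathbb E\det(E^\top M'E)=\frac{N!}{(k+\ell)!\,N^{n-k}}\det(E^\top ME).
$$

Both random determinants are nonnegative. Hence, for some outcome with $\det M'>0$, the ratio $\det(E^\top M'E)/\det M'$ is at most the ratio of the expectations. For this outcome,

$$
\det\Sigma'\le\frac{N^k\,\ell!}{(k+\ell)!}\det\Sigma\le\Big(\frac{eN}{k+\ell}\Big)^k\det\Sigma .
$$

The last step uses $k!\binom{k+\ell}{k}\ge((k+\ell)/e)^k$. ∎

Lemma 14 is weakest when $k$ is small. In that case we pass to a projection of rank one, where choosing a basis costs nothing. Balancing the two losses produces the exponent $1/3$.

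**Lemma 15.** *Let $\Pi$ be an integral projection, let $D$ be as in Lemma 10, and let $0\le\ell<n$. There exist an integral projection $\Pi'$, a set $I$ of at most $n+\ell$ indices whose vectors $v_i$ span $\mathbb R^n$, a symmetric convex body $T$, points $z_i\in T$, and numbers $\eta_i\ge0$ such that*

$$
\Pi'=\sum_{i\in I}\eta_iz_iv_i^\top,\qquad\sum_{i\in I}\eta_i\le1,\qquad\nu(T)\le C\beta\kappa\,\nu(\Pi D).
$$

*Proof.* Let $k$ be the rank of $\Pi$. Choose balanced weights $\omega$ by Lemma 9, and write $\sigma=\sigma(\omega)$. By Lemma 10, it suffices to achieve $\nu(T)\le C\beta\sigma\sqrt{\log(2n)}$.

*Case i: $k\le\beta$.* Minkowski's theorem gives a nonzero $u\in\mathbb Z^k$ with $u^\top\Sigma u\le k(\det\Sigma)^{1/k}=k^2\sigma^2$. Put $\Pi'=u^\top\Pi$. By (5), we have $\Pi'=\sum_iq_iv_i^\top$ with $q_i=\omega_iu^\top\Sigma^{1/2}w_i$. The Cauchy–Schwarz inequality and (5) give $\|q\|_1\le(u^\top\Sigma u)^{1/2}\le k\sigma$.

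Replace $q$ by a basic optimal solution of $\min\{\|q\|_1:\sum_iq_iv_i^\top=\Pi'\}$. The vectors in its support are linearly independent, so they extend to a basis $I$. Take $T=[-k\sigma,k\sigma]$, $z_i=k\sigma\operatorname{sign}(q_i)$, and $\eta_i=|q_i|/(k\sigma)$. Then $\nu(T)\le2\beta\sigma$.

*Case ii: $k>\beta$.* Whichever term attains the minimum defining $\beta$, we have $\sqrt{n/(k+\ell)}\le\beta$. Lemma 14 therefore gives weights $\omega'$ with $\sigma(\omega')\le C\beta\sigma$. Let $I$ be their support, and let $\Sigma'$ and $w'_i$ be the associated quantities. Put $\Pi'=\Pi$ and

$$
\eta_i=\frac{\omega'_i\|w'_i\|}{\sqrt k},\qquad z_i=\sqrt k\;\Sigma'^{1/2}\frac{w'_i}{\|w'_i\|},
$$

with $z_i=0$ if $w'_i=0$. The identity for $\Pi'$ is (5), and $\sum_i\eta_i\le1$ by the Cauchy–Schwarz inequality. For $T=\operatorname{conv}\{\pm z_i:i\in I\}$, Lemma 8 gives $\nu(T)\le C\sigma(\omega')\sqrt{\log(2n)}$. ∎

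### 4.2 Combining the Cuts

Lemma 15 yields, for each point of $P(t)$, an inequality that removes the point and is valid for most $f$. A union bound over these inequalities would be too costly. We average them instead, using the fact that their left-hand sides are nonnegative on $P$.

*Proof of Theorem 4.* Choose $\Pi$ satisfying (9), now with the value of $\lambda$ in Theorem 4. Write $s_i(y)=h_i+a_i^\top y$.

**Claim 1.** *For every $y^0\in P(t)$, there are an $\ell$-admissible set $I$ and an affine function $F$, not depending on $f$, with the following properties. We have $F\ge0$ on $P$ and $F(y^0)<2$. The inequality $F(x-f)\ge3$ is valid for $X_I(f)$ with probability at least $1-\epsilon/3$.*

Let $y^*$ be an interior point of $P(t)$, and put $\bar y=\frac23y^0+\frac13y^*$. Define $v_i=a_i/s_i(\bar y)$ for $i\in[m]$, and let $D$ be as in Lemma 10. If $u\in D$, then both $\bar y+u$ and $\bar y-u$ lie in $P$. Since the objective is nonnegative on $P$, we get $c^\top(\bar y+u)\le2c^\top\bar y\le2t$. Hence

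$$
\bar y+D\subseteq P(2t)\subseteq2P(t),
$$

where the last inclusion uses $0\in P$. By (9), the body given by Lemma 15 satisfies $\nu(T)\le C\alpha\beta/\lambda$. The set $I$ of that lemma is $\ell$-admissible. Define

$$
F(y)=\sum_{i\in I}\eta_i\frac{s_i(y)}{s_i(\bar y)}.
$$

Then $F\ge0$ on $P$, and $\frac23F(y^0)\le F(\bar y)\le1$.

The gradient of $s_i(y)/s_i(\bar y)$ is $v_i$. So, for a constant vector $\bar z$,

$$
\Pi'y=\bar z+\sum_{i\in I}\eta_i\frac{s_i(y)}{s_i(\bar y)}z_i\qquad\text{for all }y\in\mathbb R^n.
$$

If $x\in X_I(f)$ and $F(x-f)<3$, then $\Pi'x$ is an integer point of $\Pi'f+\bar z+3T$. By Lemma 7, this set contains an integer point with probability at most $3\phi\nu(T)\le\epsilon/3$. This proves Claim 1.

**Claim 2.** *There are functions $F_0,\dots,F_n$ as in Claim 1 and a probability vector $\mu$, not depending on $f$, such that $\sum_j\mu_jF_j<2$ on $P(t)$.*

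As $F$ ranges over the functions of Claim 1, the compact convex sets $\{y\in P(t):F(y)\ge2\}$ have empty intersection. By Helly's theorem, so do $n+1$ of them, with repetitions allowed. Thus $\max_{y\in P(t)}\min_jF_j(y)<2$. The minimax theorem now gives $\mu$, which proves Claim 2.

Call $j$ *bad* if $F_j(x-f)\ge3$ is not valid for its relaxation. The expected total $\mu$-weight of the bad indices is at most $\epsilon/3$. By Markov's inequality, this weight is at most $1/3$ with probability at least $1-\epsilon$.

On that event, let $y\in P$ satisfy $F_j(y)\ge3$ for every $j$ that is not bad. All the $F_j$ are nonnegative at $y$, so $\sum_j\mu_jF_j(y)\ge2$. By Claim 2, $y\notin P(t)$.

Every row of $A$ belongs to a basis, so the level-$\ell$ closure lies in $f+P$. Hence $\operatorname{gap}^\ell(f)\ge t$ on the same event. The statement for $h=0$ follows from (2). ∎

## 5 Limits of the Approximation

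An *unbiased rounding* of a vector replaces each coordinate, independently, by its floor or its ceiling, with probabilities that preserve the mean. Each rounding error has variance at most $1/4$.

### 5.1 The Dependence on $\ell$

We use two standard facts. Each holds with probability tending to 1 as $n\to\infty$.

* A standard Gaussian $2n\times(n-1)$ matrix has least singular value greater than $0.4\sqrt n$ [DS01, Theorem II.13].
* A uniformly random subspace of $\mathbb R^{2n}$ of dimension at most $3n/2$ satisfies $\|q\|_1>c_0\sqrt n\,\|q\|$ for all its nonzero vectors $q$. Here $c_0>0$ is an absolute constant. This is Kashin's theorem [Kas77]; see [Pis89, Chapter 6].

*Proof of Theorem 5.* Put

$$
k=\big\lfloor\min\{\sqrt n,\ n/(\ell+1)\}\big\rfloor,\qquad d=n-k-1.
$$

Then $k\ge1$ and $k(k+\ell+1)\le2n$. For large $n$, we also have $d\ge n/2$. A subscript $R$ denotes restriction to the rows in $R$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

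**Claim 1.** *There are rational matrices $G\in\mathbb R^{2n\times k}$ and $H\in\mathbb R^{2n\times d}$, and an absolute constant $C_1$, with the following properties.*

*(a) $\|Gu+Hv\|_\infty\ge\|(u,v)\|/4$ for all $u,v$.*

*(b) For every $R\subseteq[2n]$ with $|R|=n+\ell$, there is a matrix $K_R$ with $\|K_R\|_{\mathrm F}\le C_1$ such that $\min_v\|G_Ru+H_Rv\|_\infty\le\|K_Ru\|$ for all $u$.*

First let $G$ and $H$ be independent standard Gaussian matrices. Almost surely, each $H_R$ has rank $d$, so $\ker H_R^\top$ has dimension $k+\ell+1$. Let the columns of $E_R$ be an orthonormal basis of this kernel.

Given $H$, the variable $\|E_R^\top G_R\|_{\mathrm F}^2$ is chi-squared with at most $2n$ degrees of freedom. Hence $\mathbb E\exp(\|E_R^\top G_R\|_{\mathrm F}^2/4)\le2^n$. There are at most $4^n$ sets $R$, and $8^ne^{-9n/4}\to0$. With probability tending to 1, therefore,

$$
\|E_R^\top G_R\|_{\mathrm F}<3\sqrt n\qquad\text{for all }R.
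$$

With probability tending to 1, the two standard facts also hold for $[G\ H]$ and $\ker H^\top$. All these conditions are open, so some rational pair $G,H$ satisfies them.

Part (a) follows because $0.4\sqrt n/\sqrt{2n}>1/4$. For (b), note that a vector of $\ker H_R^\top$, extended by zeros, lies in $\ker H^\top$. Linear programming duality and Kashin's inequality give

$$
\min_v\|G_Ru+H_Rv\|_\infty=\max\{q^\top G_Ru:\ H_R^\top q=0,\ \|q\|_1\le1\}\le\frac{\|E_R^\top G_Ru\|}{c_0\sqrt n}.
$$

This proves Claim 1, with $K_R=E_R^\top G_R/(c_0\sqrt n)$ and $C_1=3/c_0$.

Choose a rational $\delta>0$ such that $\delta(1+\|H_i\|_1)\le1$ for every row $H_i$ of $H$. Write $y=(y',y'',y_n)\in\mathbb R^k\times\mathbb R^d\times\mathbb R$. Our instance is

$$
\min\{\delta y_n:\ -\delta y_n\mathbf 1\le Gy'+\delta Hy''\le\delta y_n\mathbf 1,\ \ f+y\in\mathbb Z^n\}.
$$

It has $4n$ constraints and $h=0$. Its cone is full-dimensional, and by (a) the origin is the unique LP optimum.

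**Claim 2.** *With probability at least $3/4$, we have $\operatorname{gap}(f)\ge\sqrt k/80$.*

Let $f'$ consist of the first $k$ coordinates of $f$. By (a), every feasible point has $\delta y_n\ge\|y'\|/4\ge\operatorname{dist}(f',\mathbb Z^k)/4$. A ball of radius $\sqrt k/20$ in $\mathbb R^k$ has volume at most $4^{-k}$. So this distance is at least $\sqrt k/20$ with probability at least $3/4$, which proves Claim 2.

**Claim 3.** *For every $f$, we have $\operatorname{gap}^\ell(f)\le C_1+1$.*

Let $I$ be $\ell$-admissible. Choose $R$ of size $n+\ell$ that contains every row of $[G\ H]$ used by a constraint in $I$. Let $f'+u$ be an unbiased rounding of $f'$. For each outcome $u$, let $v(u)$ attain the minimum in (b), and let $\tau(u)$ be its value. Then

$$
\bar\tau:=\mathbb E\,\tau(u)\le\big(\mathbb E\|K_Ru\|^2\big)^{1/2}\le C_1/2.
$$

Put $\bar v=\mathbb E\,v(u)$. Since $\mathbb Eu=0$, we have $H_R\bar v=\mathbb E(G_Ru+H_Rv(u))$, and so $\|H_R\bar v\|_\infty\le\bar\tau$. Consider the random point

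$$
Y=\Big(u,\ \frac{v(u)-\bar v}{\delta},\ \frac{\tau(u)-\bar\tau+C_1+1}{\delta}\Big).
$$

Every constraint in $I$ has slack at least $C_1+1-2\bar\tau\ge1$ at $Y$.

Now apply an unbiased rounding to the last $n-k$ coordinates of $f+Y$. By the choice of $\delta$, each slack changes by at most 1. The result is a finitely supported random point of $X_I(f)$ with mean $f+(0,0,(C_1+1)/\delta)$. This mean does not depend on $I$, so it lies in the level-$\ell$ closure. This proves Claim 3.

Claims 2 and 3 give $\operatorname{gap}^\ell(f)\le Ck^{-1/2}\operatorname{gap}(f)$ with probability at least $3/4$. The theorem follows from the definition of $k$. ∎

### 5.2 The Other Parameters

The first example shows that the term $\sqrt{\min\{p,\log(2m)\}}$ in $\alpha$ cannot be replaced by a smaller power.

**Example 2.** Let $p=k=n-1$, let $f$ be uniform, and minimize $y_n$ subject to $\xi^\top y'\le y_n$ for all $\xi\in\{\pm1\}^k$. Here $m=2^k$. We have $\operatorname{gap}(f)=\sum_{j\le k}\operatorname{dist}(f_j,\mathbb Z)$, which is $(1+o(1))k/4$ with probability tending to 1.

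Consider any $N$ constraints. Let $y'$ be the error of an unbiased rounding of $f^1$, and let $y_n$ be the largest of the $N$ values $\xi^\top y'$. By Hoeffding's lemma, $\mathbb E\,y_n\le\sqrt{k\ln N/2}$. Thus $f+(0,\sqrt{k\ln(n+\ell)/2})$ lies in the level-$\ell$ closure. The fraction of the gap that is closed is $O(\sqrt{\log(n+\ell)/\log m})$. In particular, a constant fraction requires exponentially many sign constraints, even for uniform $f$.

The next example explains why the benchmark for $h\ne0$ uses a refined lattice.

**Example 3.** In Example 2, replace the constraints by $\xi^\top y'\le y_n+k/8$ and $y_n\ge0$. We keep the origin at the center of the optimal face, since moving it to a vertex only shifts $f$. The gap is now $(1+o(1))k/8$ with probability tending to 1.

Let $\ell<n$, and let $I$ be $\ell$-admissible. The maximum of $|\xi^\top y'|$ over the sign vectors in $I$ is a norm. Unbiased rounding shows that, in this norm, every point of $\mathbb R^k$ is within $\rho=\sqrt{k\ln(4n)/2}$ of $\mathbb Z^k-f^1$.

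Every closed halfspace with the origin on its boundary contains a ball of radius $\rho$ whose center has norm $\rho$. It therefore contains a point of $\mathbb Z^k-f^1$ of norm at most $2\rho$. Hence the origin is in the convex hull of these points. For large $k$ we have $2\rho\le k/8$, so they satisfy the constraints in $I$ with $y_n=0$. It follows that $\operatorname{gap}^\ell(f)=0$.

Finally, split cuts do not achieve the guarantee of Theorem 4, even for $\ell=0$.

**Example 4.** Let $p=m=n$ and $h=0$. The $\ell_1$-ball of radius $n/6$ has volume less than 1. By the Minkowski–Hlawka theorem, there is a matrix $A$ with $|\det A|=1$ and $\|A^{-\top}u\|_1\ge n/6$ for all nonzero $u\in\mathbb Z^n$. Let $c=A^\top\mathbf 1$. Since $\operatorname{vol}P(t)=t^n/n!$, uniform $f$ gives $\operatorname{gap}(f)\ge n/6$ with probability at least $1-2^{-n}$.

Put $\bar y=\frac6nA^{-1}\mathbf 1$ and $D=\frac6nA^{-1}[-1,1]^n$, so that $\bar y+D\subseteq P$. For each nonzero $u\in\mathbb Z^n$, some $z\in D$ has $u^\top z=1$. Suppose that $f+\bar y$ lies in a split with normal $u$. Then the two points $f+\bar y\pm z$ lie outside that split and belong to $f+P$. So $f+\bar y$ satisfies every split cut. Since $c^\top\bar y=6$, the split closure closes at most a fraction $36/n$ of the gap, with the probability above.

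## References

[ABP18] G. Averkov, A. Basu, and J. Paat. Approximation of corner polyhedra with families of intersection cuts. *SIAM Journal on Optimization*, 28:904–929, 2018.

[ACL05] K. Andersen, G. Cornuéjols, and Y. Li. Split closure and intersection cuts. *Mathematical Programming*, 102:457–493, 2005.

[Bal71] E. Balas. Intersection cuts: a new type of cutting planes for integer programming. *Operations Research*, 19:19–39, 1971.

[BCM11] A. Basu, G. Cornuéjols, and M. Molinaro. A probabilistic analysis of the strength of the split and triangle closures. In *Proceedings of IPCO*, 2011.

[BDM23] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. In *Proceedings of SODA*, 2023. arXiv:2203.11863.

[Bel77] D.E. Bell. A theorem concerning the integer lattice. *Studies in Applied Mathematics*, 56:187–188, 1977.

[BK16] E. Balas and T. Kis. On the relationship between standard intersection cuts, lift-and-project cuts, and generalized intersection cuts. *Mathematical Programming*, 160:85–114, 2016.

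[BKP82] I. Bárány, M. Katchalski, and J. Pach. Quantitative Helly-type theorems. *Proceedings of the AMS*, 86:109–114, 1982.

[Bra17] S. Brazitikos. Brascamp–Lieb inequality and quantitative versions of Helly's theorem. *Mathematika*, 63:272–291, 2017.

[BV06] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[CaP88] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae*, 94:479–504, 1988.

[CMN12] G. Cornuéjols, C. Michini, and G. Nannicini. How tight is the corner relaxation? Insights gained from the stable set problem. *Discrete Optimization*, 9:109–121, 2012.

[CoP15] M.B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *Proceedings of STOC*, 2015.

[DGM15] S. Dash, O. Günlük, and M. Molinaro. On the relative strength of different generalizations of split cuts. *Discrete Optimization*, 16:36–50, 2015.

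[Doi73] J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3:71–85, 1973.

[DS01] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

[FM08] M. Fischetti and M. Monaci. How tight is the corner relaxation? *Discrete Optimization*, 5:262–269, 2008.

[GJ72] R.E. Gomory and E.L. Johnson. Some continuous functions related to corner polyhedra. *Mathematical Programming*, 3:23–85, 1972.

[Glu89] E.D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64:85–96, 1989.

[Gom69] R.E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2:451–558, 1969.

[HAN11] Q. He, S. Ahmed, and G.L. Nemhauser. A probabilistic comparison of split and type 1 triangle cuts for two-row mixed-integer programs. *SIAM Journal on Optimization*, 21:617–632, 2011.

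[Kas77] B.S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11:317–333, 1977.

[KL88] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128:577–602, 1988.

[KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[LS14] Y.T. Lee and A. Sidford. Path finding methods for linear programming. In *Proceedings of FOCS*, 2014.

[Nas16] M. Naszódi. Proof of a conjecture of Bárány, Katchalski and Pach. *Discrete & Computational Geometry*, 55:243–248, 2016.

[Nik15] A. Nikolov. Randomized rounding for the largest simplex problem. In *Proceedings of STOC*, 2015.

[Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[RR23] V. Reis and T. Rothvoss. The subspace flatness conjecture and faster integer programming. In *Proceedings of FOCS*, 2023.

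[Sca77] H.E. Scarf. An observation on the structure of production sets with indivisibilities. *Proceedings of the National Academy of Sciences*, 74:3637–3641, 1977.

[SX20] M. Singh and W. Xie. Approximation algorithms for D-optimal design. *Mathematics of Operations Research*, 45:1512–1534, 2020.

[Tal90] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS*, 108:363–369, 1990.

[Wol71] L.A. Wolsey. Extensions of the group theoretic approach in integer programming. *Management Science*, 18:74–83, 1971.

[YC16] S. Yıldız and G. Cornuéjols. Cut-generating functions for integer variables. *Mathematics of Operations Research*, 41:1381–1403, 2016.
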